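# Length Generalization in One-Layer Transformers with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work has given the first quantitative guarantees for length generalization in transformers. However, the training length in these guarantees grows with the weights, the numerical precision, the vocabulary or the target accuracy. We ask whether the size of the architecture alone can determine it. For one-layer transformers with $k$ softmax heads and a GELU network of width $m$, we show that it can. Two such models that agree on contexts of length at most $O(k^2m^3(k+m))$ agree at every length, whatever their weights, vocabulary and embedding dimension. The guarantee is stable: an error on lengths up to $L$ grows at length $T$ by a factor polynomial in $T/L$, uniformly over the attention logits. We also show that a training length of $\Omega(km)$ is necessary, and that no bound of this kind holds for ReLU. For attention without a feed-forward network, we determine the training length and the worst-case error growth exactly.

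## 1 Introduction

Transformers are routinely run on inputs longer than those they were trained on. Sometimes they remain accurate and sometimes they fail. A basic question is how long the training inputs must be before fitting them forces a model to be correct on longer ones.

Huang et al. (2025) showed, in an idealized setting, that some finite training length suffices, and left its size open. Izzo et al. (2025) gave the first quantitative answers for one- and two-layer transformers. They simulate a long input by a short one that produces nearly the same internal state. The short input must become longer as the weights grow and as the desired error shrinks. In particular, no fixed training length yields exact generalization by this route.

Other sequence models behave much better. Two linear recurrences, or two weighted automata, are identical as soon as they agree up to a length linear in their dimension. Their coefficients play no role. Does anything similar hold for a transformer, despite its softmax and its nonlinear feed-forward network? And does it survive a small training error?

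We answer both questions for one layer. Our argument does not need short inputs to reproduce the internal states of long ones. It shows that the difference of two transformers solves a differential equation of low order, and extrapolates along this equation.

**Our Contributions:** Below, $k$ is the number of heads, $m$ the width of the feed-forward network, $L$ the training length and $T$ the test length.

- We show that the training length $L_0=O(k^2m^3(k+m))$ suffices for every one-layer GELU transformer. For $L\ge L_0$, the error at length $T$ is at most $K\cdot(T/L)^{O(km^2(k+m))}$ times the training error. The factor $K$ depends only on $k$, $m$ and a bound on the pre-activations.
- We prove that both the training length and the exponent must be $\Omega(km)$. The training length for this class is therefore determined up to a polynomial. Error bounds that are uniform in the logits are impossible with ReLU, with a second layer, or with rotary encodings.
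- For $m=0$, we show that context length $2k$ is necessary and sufficient. We identify the optimal error growth, which is $(T/L)^{2k}$ up to a factor $2^{O(k)}$.
- When the logits are bounded, we obtain a bound that is uniform in $T$, at the same training length. The upper bounds extend to periodic and local positional encodings.

## 2 Problem Setup

Let $\mathcal Q$ be a set of queries and $\mathcal X$ a set of tokens. Both are arbitrary and may be infinite. An input is a query $q$ together with a context $x=(x_1,\dots,x_t)$ of *length* $t\ge0$. In a decoder, $q$ is the last token. We write $x_0=\star$ for the query's own position.

Head $j\in[k]$ has a weight $w_j(q,x)>0$, the exponential of its logit, and a value vector $v_j(q,x)$, for each $x\in\mathcal X\cup\{\star\}$. These functions are arbitrary, so they cover any embeddings and any query, key, value and output matrices. A **$(k,m)$-transformer** computes

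$$
y=e(q)+\sum_{j=1}^k\frac{\sum_{l=0}^t w_j(q,x_l)\,v_j(q,x_l)}{\sum_{l=0}^t w_j(q,x_l)},
\qquad
f(q;x)=\langle a_0,y\rangle+b_0+\sum_{i=1}^m c_i\,\sigma(\langle a_i,y\rangle+b_i).
$$

Here $e(q)$ is the query embedding and $\sigma(z)=z\Phi(z)$ is the GELU activation, with $\Phi$ the standard normal distribution function. Arithmetic is exact. The **pre-activation scale** of $f$ is

$$
B(f)=\max_{1\le i\le m}\ \sup_q\Big(|\langle a_i,e(q)\rangle+b_i|+\sum_{j=1}^k\sup_x|\langle a_i,v_j(q,x)\rangle|\Big).
$$

It involves neither the logits nor the output weights $a_0,b_0,c_i$. Our upper bounds therefore extend to vector outputs in any norm, by applying them to linear functionals of the output.

**Learning objective.** Let $f$ be the target and $f'$ the learned model, both $(k,m)$-transformers. A smaller target can be padded with zero heads and neurons. Define

$$
\varepsilon_t=\sup_{q\in\mathcal Q,\ x\in\mathcal X^t}|f(q;x)-f'(q;x)|,\qquad \varepsilon_{\le L}=\max_{0\le t\le L}\varepsilon_t .
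$$

We want to bound $\varepsilon_T$ in terms of $\varepsilon_{\le L}$, with no assumption on how $f'$ was found.

## 3 Related work

We discuss the nearest results here. Appendix A contains further comparisons and credits the tools we use.

The closest work is that of Izzo et al. (2025), who study the same uniform error. Their training length depends on $1/\varepsilon$, on the weights and on the vocabulary size. Ours depends on none of these. In exchange, our error bound has a large multiplicative factor, and their results also cover Lipschitz activations and two layers. Section 5 shows that dependence on the weights cannot be removed in those cases.

Chen et al. (2025) bound the training length for subclasses of the language C-RASP in terms of the precision of the program. Yang et al. (2026) show that no computable bound exists for two-layer C-RASP, and obtain exponential bounds at fixed precision. Henry et al. (2026) give joint bounds on sample size and length for multi-layer transformers, under assumptions on the arithmetic. To our knowledge, no earlier result bounds the training length of softmax transformers with a nonlinear feed-forward network, over arbitrary vocabularies, by a polynomial in $k$ and $m$ alone.

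## 4 Upper bound

For $k,m\ge1$, set

$$
Z=224\,km^2(k+m),\qquad L_0=2k(m+2)(2Z+2)+1=O\big(k^2m^3(k+m)\big).
$$

**Theorem 1 (Main Theorem).** *There is an absolute constant $C$ such that the following holds. If $f,f'$ are $(k,m)$-transformers with pre-activation scale at most $B$, then for all $T\ge L\ge L_0$,*

$$
\varepsilon_T\le K\Big(\frac TL\Big)^{3Z}\varepsilon_{\le L},\qquad\text{where}\quad K=\exp\big(Ckm^2B^2+CL_0\log L_0\big).
$$

The scale $B$ affects neither the training length nor the exponent. It is finite once we restrict $\mathcal Q$ and $\mathcal X$ to the symbols of one given input. The exact case therefore needs no assumption on the weights.

**Corollary 1.** *Two $(k,m)$-transformers that agree on all inputs of length at most $L_0$ agree on all inputs.*

Thus every model in the class that fits the target up to length $L_0$ generalizes, without any regularizer.

The proof starts from the fact that $f-f'$ depends on the context only through a sum of per-token statistics. Along a line segment in the space of these statistics, it has the following form, with $d=2k$ and $M=2m$.

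**Definition 1.** For $d,M\ge1$, let $\mathcal G(d,M)$ be the set of functions

$$
g=R_0+\sum_{i=1}^Mc_i\,\sigma(R_i),\qquad R_i=P_i/D,
$$

where $c_i\in\mathbb R$, the real polynomials $D,P_0,\dots,P_M$ have degree at most $d$, and $D>0$ on $[0,1]$. We write $Z=14\,dM^2(d+M)$, which agrees with the value above.

Each such function is annihilated by a short product of first-order operators.

**Lemma 1 (Differential equation for the error).** *Let $g\in\mathcal G(d,M)$. There are functions $\varphi_1,\dots,\varphi_n$, with $n\le d+M+1$, such that the sequence*

$$
g_0=g,\qquad g_s=\varphi_s\cdot(g_{s-1}/\varphi_s)' \tag{1}
$$

*ends in $g_n=0$. Each $\varphi_s$ is a nonzero real rational function $\psi_s$, multiplied, for at most $M$ indices $s$, by one of the functions $e^{-R_i^2/2}$ with $i\ge1$. The $\psi_s$ have at most $Z$ complex zeros and poles in total, counted with multiplicity. Moreover, if $g\not\equiv0$, then $g$ has at most $Z$ zeros in $[0,1]$.*

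Integrating (1) turns the bound on the number of zeros into a quantitative statement.

**Lemma 2 (Error propagation).** *Let $g\in\mathcal G(d,M)$ and $0<\rho\le1$. Suppose that $D\ne0$ and $|R_1|,\dots,|R_M|\le\beta$ on $\Omega=\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,1])\le\rho\}$. If $|g|\le\eta$ at $2Z+2$ points of $[0,1]$ that are pairwise at least $\rho$ apart, then*

$$
\max_{[0,1]}|g|\le e^{2M\beta^2}\,(50Z/\rho)^{3Z}\,\eta .
$$

Lemma 2 requires no separation between heads or neurons, and no bound on the $c_i$. Both lemmas are proved in Appendix B.

To deduce Theorem 1, we select $O(km)$ tokens of the long context whose statistics span all the others with bounded coefficients. Repeating each of them $O(Z)$ times gives a grid of short contexts. Lemma 2 extends the error bound from the grid to a box, and then along one segment from the box to the long context. Appendix C gives the details.

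Without the feed-forward network, we can find the optimal constant. Define the discrete Chebyshev constant

$$
\Lambda_d(L,T)=\max\big\{|P(T)|:\ \deg P\le d,\ \ |P(t)|\le1\text{ for }t=0,\dots,L\big\}.
$$

**Theorem 2 (Attention only).** *Let $m=0$ and $T\ge L\ge2k$. Then*

$$
\varepsilon_T\le\Lambda_{2k}(L,T)\,\varepsilon_{\le L},\qquad\text{and}\qquad (T/L)^{2k}\le\Lambda_{2k}(L,T)\le(4eT/L)^{2k}.
$$

*If the input is random and its tokens are exchangeable given $q$, the first inequality also holds with $\varepsilon_t$ replaced by the root-mean-square error on the first $t$ tokens.*

## 5 Lower Bound

We next show that each feature of these bounds is needed. The constructions use one query symbol that does not occur in the context, such as a classification token, and at most two context tokens. They are realized by standard attention matrices on one-hot embeddings. The proofs are in Appendix D.

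**Theorem 3 (Lower bound).** *Let $k,m\ge1$ and $n_0=m(k+1)$.*

1. *If $L\le n_0-2$, there are two $(k,m)$-transformers of scale at most $1$ with $\varepsilon_{\le L}=0$ that differ at some larger length.*
2. *There is $c_{k,m}>0$ such that, for all $T\ge L\ge1$, some two $(k,m)$-transformers of scale at most $1$ satisfy $\varepsilon_T>c_{k,m}(T/L)^{n_0-1}\varepsilon_{\le L}$.*
3. *If $B\ge12$ and $T\ge3L\ge3$, some two $(1,1)$-transformers of scale at most $B$ satisfy $\varepsilon_T>e^{B^2/288}\varepsilon_{\le L}$.*
4. *For $(k,0)$-transformers, the constant $\Lambda_{2k}(L,T)$ cannot be decreased. If $L<2k$, two such models can have $\varepsilon_{\le L}=0$ and $\varepsilon_{L+1}>0$.*

The examples with large error growth give each context token a very small attention weight. On short inputs, the attention output then stays close to one point. Two models can agree to high order at this point and separate once many tokens have accumulated.

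The guarantee also breaks under three natural changes to the architecture.

**Proposition 1.** *Consider any of the following classes:*

- *one head followed by one ReLU neuron;*
- *two causal attention layers with one head each;*
- *one head with a rotary encoding whose frequency is an irrational multiple of $2\pi$.*

*For every $L\ge1$ there is a $T$ such that, for every $\eta>0$, the class contains two models with $\varepsilon_{\le L}\le\eta$ and $\varepsilon_T\ge1/4$. All parameters other than those defining the logits are at most $1$ in absolute value.*

The ReLU example has $\varepsilon_{\le L}=0$, and its logits differ by only $\log L$. So with ReLU the training length must be exponential in the range of the logits, while with GELU it does not depend on them.

## 6 Adaptive bounds and extensions

### 6.1 Adaptivity to the range of the logits

The growth in $T$ in Theorem 3 requires increasingly unequal attention weights. When the weights are comparable, the error stops growing. Let $\kappa$ be the supremum of $w_j(q,x)/w_j(q,x')$ over the heads of both models, all $q$, and all $x,x'\in\mathcal X\cup\{\star\}$.

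**Theorem 4 (Adaptive upper bound).** *In the setting of Theorem 1,*

$$
\varepsilon_T\le K\cdot\min\{T/L,\ \kappa\}^{3Z}\,\varepsilon_{\le L}.
$$

The proof is in Appendix C. For bounded logits, the single training length $L_0$ thus serves all test lengths and all target accuracies.

### 6.2 Extensions

**Periodic and local positional encodings.** Suppose that embeddings, logits and values depend on positions modulo $\Delta$. Suppose also that the logits depend on the distance to the query, capped at some $\nu\ge1$. Conditions of this kind are used by Huang et al. (2025) and Izzo et al. (2025).

Split a sequence into blocks of $\Delta$ tokens, followed by a suffix whose length lies in $[\nu,\nu+\Delta)$. Treat each block as one token and the suffix as the query. In each head, give a group of positions the sum of their weights and the weighted average of their values. Removing or repeating blocks changes no residue and no capped distance. We therefore obtain a $(k,m)$-transformer whose pre-activations obey the same bound. Theorem 1 and the uniform bound of Theorem 2 apply with lengths counted in blocks. In particular, sequences of at most $\Delta(L_0+1)+\nu$ tokens suffice in Corollary 1.

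**SiLU.** Corollary 1 also holds for $\sigma(z)=z/(1+e^{-z})$, with training length $k^{O(1)}2^{O(m)}$. See Appendix C.4.

## 7 Conclusion

The training length that forces a one-layer GELU transformer to generalize is polynomial in its number of heads and its width, and is independent of its weights. Training errors propagate by a power law in $T/L$.

Several questions remain. There is a polynomial gap between the lengths $\Omega(km)$ and $O(k^2m^3(k+m))$, and the factor $K$ is large. Our average-case bound covers only $m=0$. We have not treated normalization between the attention and the feed-forward network, or logits rescaled with the input length. Finally, Proposition 1 excludes stable logit-free bounds for two layers, but it does not exclude an analogue of Corollary 1 for deep smooth transformers.

## Appendix A. Further comparison to prior work

**Guarantees through identification.** Ahuja and Mansouri (2024) prove length generalization for simplified architectures when the training distribution is sufficiently diverse. Kim and Kim (2026) recover the heads of a $k$-head attention layer from exact queries on chosen real-valued tokens. Their queries have at most $2k+1$ tokens, the same number as in Theorem 2 once the query is counted. Theorem 2 allows inexact agreement and any vocabulary, including vocabularies on which the heads cannot be identified.

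**Choice models.** A softmax head is a logit choice model. Chierichetti et al. (2024) use polynomial approximation to predict the choices of a general random utility model on $n$ items from slates of size about $\sqrt n$.

**Techniques.** Lemma 2 is an inequality of Turán–Remez type. Its ingredients, and those of the reduction to it, have the following sources.

- Dann et al. (2021, Lemma 3) bound the extrapolation error between two linear recurrences, without recovering parameters, by treating their difference as one recurrence of twice the order. We treat the difference of two transformers in the same way.
- Factoring a differential operator through Wronskians goes back to Frobenius and to Pólya (1922). Its use for counting zeros is due to Voorhoeve and van der Poorten (1975); see also Koiran et al. (2015).
- Friedland and Yomdin (2013) pass from a discrete set to an interval by counting level crossings.
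- We also use barycentric spanners (Awerbuch and Kleinberg, 2004) and symmetrization (Minsky and Papert, 1969).

## Appendix B. Extrapolation along a segment

### B.1 Proof of Lemma 1

Say that a rational function has *level* $\ell$ if it equals $Q/D^\ell$ for a real polynomial $Q$ of degree at most $\ell d$. A function of level $\ell$ also has level $\ell+1$. Levels add under multiplication, and differentiation adds one.

Let $E_i=e^{-R_i^2/2}$. Since $R_iR_i'$ has level $3$, differentiating a function of the form (level $\ell$)$\cdot E_i$ gives (level $\ell+3$)$\cdot E_i$. Also $\Phi(R_i)'=R_i'E_i/\sqrt{2\pi}$. Hence, for $r\ge1$, the $r$th derivative of $\Phi(R_i)$ has the form (level $3r-1$)$\cdot E_i$.

**Removing $\Phi$.** Take $\varphi_1=\dots=\varphi_{d+1}=1/D$, so that $g_{d+1}=(Dg)^{(d+1)}/D$. We have

$$
Dg=P_0+\sum_{i=1}^Mc_iP_i\,\Phi(R_i),
$$

and $P_i^{(d+1)}=0$ for all $i$. By the Leibniz rule,

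$$
h:=g_{d+1}=\sum_{i=1}^Mc_ih_i,\qquad h_i=(\text{level }3d+3)\cdot E_i .
$$

**Removing the exponentials.** Reorder so that $h_1,\dots,h_r$ is a basis of the span of the $h_i$, where $0\le r\le M$. Let $W_s=W(h_1,\dots,h_s)$ be the Wronskian, with $W_0=1$. The functions are analytic and linearly independent, so $W_s\not\equiv0$.

Factoring $E_i$ out of column $i$ gives $W_s=V_sE_1\cdots E_s$, where $V_s$ has level

$$
s(3d+3)+\tfrac32s(s-1)\le3M(d+M).
$$

Thus $V_s$ has at most $Y:=3dM(d+M)$ zeros and at most $Y$ poles. Put $n=d+1+r$ and

$$
\varphi_{d+1+s}=W_s/W_{s-1}=(V_s/V_{s-1})\,E_s\qquad(1\le s\le r).
$$

The operator $\mathcal L_s=W(h_1,\dots,h_s,\cdot)/W_s$ is the unique monic differential operator of order $s$ that annihilates $h_1,\dots,h_s$. With $\varphi=\varphi_{d+1+s}$, we have $\mathcal L_{s-1}h_s=\varphi$. So $u\mapsto\varphi\cdot(\mathcal L_{s-1}u/\varphi)'$ is also such an operator, and it equals $\mathcal L_s$. By induction $g_{d+1+s}=\mathcal L_sh$, and hence $g_n=0$.

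The rational factors have at most $d(d+1)+4MY\le Z$ zeros and poles in total.

**Counting zeros.** Suppose that $g\not\equiv0$, and stop the sequence (1) at its first identically zero term. We count distinct zeros in $[0,1]$.

Consider the step from $\mathcal L_{s-1}h$ to $\mathcal L_sh$. Delete the at most $2Y$ zeros of $W_{s-1}W_s$. On each of the at most $2Y+1$ remaining intervals, $\varphi$ does not vanish and $\mathcal L_{s-1}h/\varphi$ is analytic. By Rolle's theorem, $\mathcal L_{s-1}h$ has at most $4Y+1$ more zeros than $\mathcal L_sh$. For each of the first $d+1$ steps, nothing needs to be deleted and the excess is at most $1$.

The last nonzero term is a nonzero constant multiple of the next $\varphi_s$, so it vanishes only at deleted points. Altogether, $g$ has at most $d+1+M(4Y+1)\le Z$ zeros. ∎

### B.2 Proof of Lemma 2

We may assume that $g$ is not constant. Fix $\eta'>\eta$.

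**Step 1: from points to an interval.** The functions $g\pm\eta'$ are nonzero members of $\mathcal G(d,M)$. By Lemma 1, $|g|=\eta'$ at no more than $2Z$ points of $[0,1]$. The given points have $2Z+1$ gaps between them, so some gap contains no such point. By continuity, $|g|<\eta'$ on an interval $J_0\subseteq[0,1]$ of length at least $\rho$.

**Step 2: a contour that avoids the singularities.** Take $\varphi_s,\psi_s,g_s$ from Lemma 1. Let $\mathcal Z$ be the set of zeros and poles of the $\psi_s$, and put $\delta=\rho/(4(Z+1))$.

Cut $J_0$ into $Z+1$ equal pieces. The interior of one piece contains the real part of no point of $\mathcal Z$. Let $J$ be its middle third. Then $J$ has length at least $\delta$ and is at distance at least $\delta$ from all these real parts.

By the same pigeonhole argument, choose $x_-\in(-\rho/2,0)$ and $x_+\in(1,1+\rho/2)$ at distance at least $\delta$ from the real parts. Choose $y_-\in(-\rho/2,0)$ and $y_+\in(0,\rho/2)$ at distance at least $\delta$ from the imaginary parts. The rectangle $[x_-,x_+]+\mathrm i[y_-,y_+]$ contains $[0,1]$ and lies in $\Omega$.

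Let $\Gamma$ consist of the boundary of this rectangle, the interval $J$, and a vertical segment from $J$ to the top side. It is connected, has total length at most $8$ and diameter at most $3$, and stays at distance at least $\delta$ from $\mathcal Z$. Every $g_s$ is holomorphic near $\Gamma$.

For $\tau,\tau'\in\Gamma$ and $\zeta\in\mathcal Z$, we have

$$
\frac{|\tau-\zeta|}{|\tau'-\zeta|}\le1+\frac3\delta\le\frac4\delta,\qquad\frac{|E_i(\tau)|}{|E_i(\tau')|}\le e^{\beta^2}.
$$

Therefore the ratios $H_s=\max_\Gamma|\varphi_s|/\min_\Gamma|\varphi_s|\ge1$ satisfy

$$
\prod_{s=1}^nH_s\le H:=e^{M\beta^2}(4/\delta)^Z .
$$

**Step 3: each $g_s$ is small somewhere.** We claim that every closed interval $J'\subseteq J$ of length at least $3^{s-n}\delta$ satisfies

$$
\min_{J'}|g_s|\le\eta'\prod_{i=1}^s\frac{2\cdot3^nH_i}{\delta}.
$$

For $s=0$ this is Step 1. For $s\ge1$, apply the claim for $s-1$ to the two outer thirds of $J'$. This gives two points, at least $3^{-n}\delta$ apart, at which $g_{s-1}$ obeys its bound. The mean value theorem for the real function $g_{s-1}/\varphi_s$ then gives a point between them at which $g_s$ obeys its bound.

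In particular, for all $s\le n$,

$$
\min_\Gamma|g_s|\le\mu:=H(2\cdot3^n/\delta)^n\eta'.
$$

**Step 4: each $g_s$ is small on all of $\Gamma$.** For $\tau_0,\tau\in\Gamma$, integrating (1) along $\Gamma$ gives

$$
g_{s-1}(\tau)=\frac{\varphi_s(\tau)}{\varphi_s(\tau_0)}\,g_{s-1}(\tau_0)+\int_{\tau_0}^\tau\frac{\varphi_s(\tau)}{\varphi_s(\xi)}\,g_s(\xi)\,d\xi .
$$

Choosing $\tau_0$ to minimize $|g_{s-1}|$, we get $\max_\Gamma|g_{s-1}|\le H_s(\mu+8\max_\Gamma|g_s|)$. Starting from $g_n=0$, this yields $\max_\Gamma|g|\le8^nH\mu$. Since $\sigma$ is entire, $g$ is holomorphic on the rectangle. By the maximum principle, the same bound holds on $[0,1]$.

Finally, $n\le n^2\le Z$ and $1/\delta\le5Z/\rho$, so

$$
8^nH\mu=e^{2M\beta^2}(4/\delta)^{2Z}\,3^{n^2}(16/\delta)^n\,\eta'\le e^{2M\beta^2}(10/\delta)^{3Z}\eta'\le e^{2M\beta^2}(50Z/\rho)^{3Z}\eta'.
$$

Letting $\eta'\downarrow\eta$ completes the proof. ∎

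## Appendix C. Proofs of the upper bounds

### C.1 Token statistics

Fix $q$, and let $d=2k$, $M=2m$ and $N=2Z+2$. Number the heads of the two models by $j\in[d]$ and their neurons by $i\in[M]$. Change the signs of the output weights of $f'$.

For $i\ge1$, let $\alpha_{ij}(x)=\langle a_i,v_j(q,x)\rangle$ if neuron $i$ and head $j$ belong to the same model, and let $\alpha_{ij}(x)=0$ otherwise. Let $\alpha_{0j}(x)$ be the corresponding contribution of head $j$ to the linear part of $f-f'$.

Normalized attention weights sum to one. We can therefore absorb each constant $\langle a_i,e(q)\rangle+b_i$, including those of the linear parts, into $\alpha_{ij}$ for one head $j$ of the same model. With $\bar\alpha_{ij}=\sup_x|\alpha_{ij}(x)|$, we then have $\sum_j\bar\alpha_{ij}\le B$ for $i\ge1$.

Let $u(x)$ be the vector with coordinates $w_j(q,x)$ and $w_j(q,x)\alpha_{ij}(x)$. At most $\bar p=2k(m+2)$ of these coordinates are not identically zero. For a vector $z$ with corresponding coordinates $z_j$ and $z_{ij}$, put

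$$
R_i(z)=\sum_{j=1}^d\frac{z_{ij}}{z_j},\qquad G(z)=R_0(z)+\sum_{i=1}^Mc_i\,\sigma(R_i(z)).
$$

Then $G$ is invariant under positive scaling, and

$$
(f-f')(q;x_1,\dots,x_t)=G\Big(u(\star)+\sum_{l=1}^tu(x_l)\Big).
$$

Let $\mathcal C$ be the cone of nonzero nonnegative combinations of the vectors $u(x)$, $x\in\mathcal X\cup\{\star\}$. On $\mathcal C$ we have $z_j>0$, and $|z_{ij}|\le\bar\alpha_{ij}z_j$ for $i\ge1$. Define

$$
\Psi(\rho)=e^{18MB^2}(50Z/\rho)^{3Z}.
$$

**Lemma 3.** *Let $z,z'\in\mathcal C$ satisfy $1/r\le z'_j/z_j\le r$ for all $j$, and let $0<\rho\le1/(4r)$. Put $g(\tau)=G((1-\tau)z+\tau z')$. If $|g|\le\eta$ at $N$ points of $[0,1]$ that are pairwise at least $\rho$ apart, then $|g|\le\Psi(\rho)\eta$ on $[0,1]$.*

**Proof.** We have $g\in\mathcal G(d,M)$, with $D(\tau)=\prod_j((1-\tau)z_j+\tau z_j')$.

Let $\tau=\tau_0+\xi$, where $\tau_0\in[0,1]$ and $|\xi|\le\rho$. Put $\zeta_j=(1-\tau_0)z_j+\tau_0z_j'$. Since $\zeta_j\ge(z_j+z_j')/(2r)$, we have $|\xi|(z_j+z'_j)\le\zeta_j/2$.

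At $\tau$, the $j$th denominator in $R_i$ therefore has modulus at least $\zeta_j/2$. For $i\ge1$, its numerator has modulus at most $3\bar\alpha_{ij}\zeta_j/2$. So $D\ne0$ and $|R_i|\le3B$ on $\Omega$, and Lemma 2 applies with $\beta=3B$. ∎

**Lemma 4.** *For every $T\ge1$,*

$$
\varepsilon_T\le\Psi\big(\tfrac1{4N}\big)^{\bar p+1}\big(3\bar p\min\{T,\kappa\}\big)^{3Z}\,\varepsilon_{\le L_0-1}.
$$

**Proof.** Fix a context $x_1,\dots,x_T$, and write $\eta=\varepsilon_{\le L_0-1}$ and $\Psi_0=\Psi(1/(4N))$. Among $u(x_1),\dots,u(x_T)$, choose a basis $u_1,\dots,u_p$ of their span with maximal volume. Then $1\le p\le\bar p$. By Cramer's rule, every $u(x_l)$ has coordinates in $[-1,1]$ in this basis.

*From the grid to a box.* For $t\in[1,N]^p$, let $F(t)=G(u(\star)+\sum_bt_bu_b)$. At an integer point, $F(t)$ is the error on a context of length at most $\bar pN=L_0-1$, so $|F(t)|\le\eta$.

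When one coordinate $t_b$ moves from $1$ to $N$, each denominator grows by a factor of at most $N$. Apply Lemma 3 with $r=N$ and $\rho=1/(4N)$ to one coordinate at a time. This gives

$$
|F|\le\Psi_0^{\,p}\,\eta\quad\text{on }[1,N]^p. \tag{2}
$$

*From the box to the long context.* Let

$$
z=u(\star)+2\sum_bu_b,\qquad z'=\frac1T\Big(u(\star)+\sum_{l=1}^Tu(x_l)\Big)=\frac{u(\star)}T+\sum_bs_bu_b ,
$$

where $|s_b|\le1$. Both vectors lie in $\mathcal C$, and $G(z')$ is the error we want to bound. By scale invariance, $G((1-\tau)z+\tau z')=F(t(\tau))$ for $\tau\in[0,1/4]$, where

$$
t_b(\tau)=\frac{2(1-\tau)+\tau s_b}{1-\tau+\tau/T}\in[1,3].
$$

So (2) controls the first quarter of the segment from $z$ to $z'$.

Next we compare the denominators at the two ends.

- Since $|s_b|\le1$, we have $z_j'\le z_j$.
- The $u_b$ come from distinct positions of the context, so $z_j\le2Tz_j'$.
- The coordinate $z_j$ is a sum of $2p+1$ weights of head $j$, and $z_j'$ is at least the smallest weight of that head on this input. Hence $z_j\le(2p+1)\kappa z_j'$.

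Lemma 3 thus applies with $r=3\bar p\min\{T,\kappa\}$, with $\rho=1/(4Nr)$, and with $N$ equally spaced points of $[0,1/4]$. Since $\Psi(\rho)=\Psi_0r^{3Z}$, we obtain $|G(z')|\le\Psi_0^{\,p+1}r^{3Z}\eta$. ∎

### C.2 Proof of Theorems 1 and 4

For a large enough absolute constant $C$,

$$
\Psi\big(\tfrac1{4N}\big)^{\bar p+1}(6\bar pL_0)^{3Z}\le K.
$$

The bound $\varepsilon_T\le K\kappa^{3Z}\varepsilon_{\le L}$ is then immediate from Lemma 4.

For the other bound, let $\ell=\lfloor L/L_0\rfloor\ge L/(2L_0)$. Regard each block of $\ell$ tokens as a single token, and merge the fewer than $\ell$ leftover tokens into the query. In each head, give a group the sum of its weights and the weighted average of its values. This turns $f$ and $f'$ into $(k,m)$-transformers with the same outputs and with scale at most $B$.

A context of at most $L_0-1$ blocks has original length less than $L_0\ell\le L$. A context of original length $T$ has between $1$ and $2L_0T/L$ blocks. Lemma 4, applied to the blocked models, gives $\varepsilon_T\le K(T/L)^{3Z}\varepsilon_{\le L}$. ∎

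### C.3 Proof of Theorem 2

Let $d=2k$ and fix an input of length $T$. For $U\subseteq[T]$, let $x_U$ be the subcontext indexed by $U$. Define

$$
D(U)=\prod_{j=1}^d\Big(w_j(q,\star)+\sum_{l\in U}w_j(q,x_l)\Big),\qquad Q(U)=D(U)\cdot(f-f')(q;x_U).
$$

The function $Q$ is a polynomial of degree at most $d$ in the indicators $\mathbf 1\{l\in U\}$. Let $P(t)$ be its average over the subsets of size $t$. A product of $s$ distinct indicators averages to $\binom ts/\binom Ts$, so $P$ is a polynomial of degree at most $d$.

By duality between the $\ell_\infty$ and $\ell_1$ norms, there are $\gamma_0,\dots,\gamma_L$ with $\sum_t|\gamma_t|=\Lambda_d(L,T)$ such that $P(T)=\sum_t\gamma_tP(t)$ for every such polynomial. Divide by $D([T])$ and use $0<D(U)\le D([T])$. This gives

$$
|(f-f')(q;x)|\le\sum_{t=0}^L|\gamma_t|\ \mathbb E_{|U|=t}\,|(f-f')(q;x_U)| .
$$

Taking suprema proves the uniform bound. Under exchangeability, $(q,x_U)$ has the law of $(q,x_1,\dots,x_t)$, and Minkowski's inequality proves the root-mean-square bound.

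The polynomial $(t/L)^d$ shows that $\Lambda_d(L,T)\ge(T/L)^d$. For the upper bound, use Lagrange interpolation at $0,h,\dots,dh$, where $h=\lfloor L/d\rfloor\ge L/(2d)$:

$$
\Lambda_d(L,T)\le\sum_{i=0}^d\frac{(T/h)^d}{i!\,(d-i)!}=\frac{(2T/h)^d}{d!}\le\Big(\frac{4eT}L\Big)^d. \qquad∎
$$

### C.4 SiLU

When $\eta=0$, the proof of Lemma 4 uses only one property of the restrictions $g$: if $g$ has $N$ zeros in $[0,1]$, then $g\equiv0$.

For SiLU, $g\cdot\prod_{i=1}^M(1+e^{-R_i})$ has the same real zeros as $g$. It is a sum of $2^M$ functions of the form (level $1$)$\cdot\exp(-\sum_{i\in I}R_i)$, with $I\subseteq[M]$. Differentiating such a function raises its level by at most $2$. The Wronskian argument of Appendix B.1 therefore applies with $2^M$ in place of $M$, and bounds the number of zeros by $14d\,4^M(d+2^M)$. Taking $N$ one larger gives the training length $\bar pN=k^{O(1)}2^{O(m)}$. ∎

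## Appendix D. Lower bounds

### D.1 Construction

Take one query and one context token $a$, so that an input is determined by its length $t$. For a parameter $\theta>0$, let head $j$ give weight $1$ and value $0$ to $\star$. Let it give weight $j\theta$ to $a$, with the $j$th unit vector as value. With $s=\theta t$, head $j$ outputs

$$
y_j(s)=\frac{js}{1+js}
$$

in coordinate $j$. Put $y_0=1$. These functions are linearly independent, because $y_1,y_2,\dots$ have distinct poles.

For $A\in\mathbb R^{m\times(k+1)}$, consider the $(k,m)$-transformer

$$
f_A(s)=\sum_{i=1}^m\sigma\Big(\sum_{j=0}^kA_{ij}\,y_j(s)\Big).
$$

Let $A^\circ_{i1}=\lambda_i:=i/(2m)$, and let all other entries of $A^\circ$ be zero. For $A$ near $A^\circ$, the scale is at most $1$. The partial derivatives of $f_A$ at $A^\circ$ are $\chi_{ij}(s)=y_j(s)\,\sigma'(\lambda_iy_1(s))$.

**Lemma 5.** *No nontrivial linear combination of the $n_0$ functions $\chi_{ij}$ vanishes at all nonnegative integers.*

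**Proof.** Suppose that one does. It is analytic as a function of $1/s$ near $0$, so it vanishes identically. Substituting $s=y/(1-y)$ gives an identity $\sum_ir_i(y)\sigma'(\lambda_iy)=0$. The $r_i$ are rational functions, and they are not all zero because the $y_j$ are independent. The identity extends to complex $y$.

For $\xi>0$,

$$
\sigma'(\mathrm i\xi)=\frac12+\frac{\mathrm i}{\sqrt{2\pi}}\Big(\xi e^{\xi^2/2}+\int_0^\xi e^{v^2/2}dv\Big).
$$

Along $y=\mathrm i\xi$ with $\xi\to\infty$, the term with the largest $\lambda_i$ among those with $r_i\ne0$ therefore dominates all the others. This is a contradiction. ∎

### D.2 Proof of Theorem 3

**Part 1.** Take $\theta=1$. By Lemma 5, there are $n_0$ lengths at which the outputs of $f_A$ have an invertible Jacobian at $A^\circ$. Hence distinct matrices near $A^\circ$ define distinct functions of the length.

Now restrict the continuous map $A\mapsto(f_A(0),\dots,f_A(L))$ to a small sphere around $A^\circ$. The sphere has dimension $n_0-1\ge L+1$. By the Borsuk–Ulam theorem, the map takes the same value at two antipodal points. These points give the two models.

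**Part 2.** By dimension counting, some nontrivial combination $\chi=\sum A'_{ij}\chi_{ij}$ vanishes to order at least $n_0-1$ at $s=0$. So $|\chi(s)|\le C's^{n_0-1}$ on $[0,1]$. By Lemma 5 and analyticity, $\chi(s_0)\ne0$ for some $s_0\in(0,1]$. These choices depend only on $k$ and $m$.

Take $\theta=s_0/T$, and compare $f_{A^\circ+\xi A'}$ with $f_{A^\circ}$. As $\xi\downarrow0$,

$$
\varepsilon_T/\xi\to|\chi(s_0)|,\qquad\varepsilon_{\le L}/\xi\to\max_{t\le L}|\chi(s_0t/T)|\le C'(L/T)^{n_0-1}.
$$

The claim follows with $c_{k,m}=|\chi(s_0)|/(2C')$.

**Part 3.** Take $\theta=1/T$ and $b=B/3\ge4$. Let $f=\sigma(2by_1+1-b)$ and $f'=0$. The scale is at most $3b=B$, and $\varepsilon_T=\sigma(1)>0.8$.

For $t\le T/3$ we have $y_1\le1/4$, so the pre-activation is at most $1-b/2\le-b/4$. Since $|\sigma(-x)|\le e^{-x^2/2}/\sqrt{2\pi}$ for $x>0$, we get $\varepsilon_{\le L}\le0.4\,e^{-B^2/288}$.

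**Part 4.** By independence and dimension counting, $y_0,\dots,y_{2k}$ span all functions of the form

$$
\frac{P(t)}{\prod_{j=1}^{2k}(1+j\theta t)},\qquad\deg P\le2k.
$$

Giving $k$ of the heads to each model realizes any such function as $f-f'$. If $P$ attains $\Lambda_{2k}(L,T)$, then $\varepsilon_T/\varepsilon_{\le L}\to\Lambda_{2k}(L,T)$ as $\theta\downarrow0$. If $L<2k$, take $P(t)=t(t-1)\cdots(t-L)$. ∎

### D.3 Proof of Proposition 1

**ReLU.** Take $\theta=1/L$ in Appendix D.1, and compare $\max\{y_1-1/2,0\}$ with the zero model. They agree for $t\le L$ and differ by $1/4$ at $T=3L$.

**Two layers.** Give $a$ the value $1$ and the query the value $0$ in both layers, writing to separate coordinates. The first layer attends uniformly, and produces $y=t/(t+1)$ at the query. Fix $y^*$ strictly between $L/(L+1)$ and $(L+1)/(L+2)$.

In the second layer, let the query give logit $\beta(y-y^*)$ to each $a$ and logit $0$ to itself. The output is

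$$
\frac{te^{\beta(y-y^*)}}{1+te^{\beta(y-y^*)}}.
$$

As $\beta\to\infty$, it tends to $0$ for $t\le L$ and to $1$ for $T=L+1$. Compare with the zero model.

**Rotary encoding.** With frequency $\omega$, constant queries and keys realize the logit $\beta\cos(\omega l-\phi)$ at distance $l$, for any $\beta$ and $\phi$. Use two tokens, with values $0$ and $1$.

Outside a countable set of phases $\phi$, the numbers $\cos(\omega l-\phi)$, $l\ge0$, are distinct and less than $1$. Choose two distinct such phases, close enough that they have the same maximizer over $l\in\{0,\dots,t\}$ for every $t\le L$.

The sequence $\omega l$ is dense modulo $2\pi$. So for some $T$, the two maximizers over $\{0,\dots,T\}$ are distinct and nonzero. Place tokens with different values at these two distances. As $\beta\to\infty$, we get $\varepsilon_{\le L}\to0$ and $\varepsilon_T\to1$. ∎
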